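# Observer-based Platooning under the MPF Topology: A Short Proof of Internal and Low-Frequency String Stability, and a Counterexample to String Stability in Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the stability theorem of Jiang, Abolfazli and Charalambous for an observer-based platoon controller under the multiple-predecessor-following (MPF) topology. The theorem asserts internal and string stability when $A-BK$ is Hurwitz and a certain transfer function satisfies $\|H\|_\infty\le1$. We first reduce the closed loop to two scalar equations per vehicle. This gives a short proof of internal stability and of the low-frequency string stability criterion on which the original proof rests. Next, we show that the theorem is false if string stability means that the norm of the spacing error does not increase along the platoon. For every number of predecessors, some parameters satisfy all the hypotheses and yet produce exponentially growing errors. Finally, we give a corrected condition. When the followers start in formation, it bounds the spacing errors uniformly in the platoon length, and with one predecessor it is also necessary for such a bound.

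## I. Introduction

A platoon is a line of automated vehicles that adjust their motion using data from the vehicles ahead. Its controller has two tasks. Each follower should settle at the leader's speed and at the prescribed gap, which is *internal stability*. A disturbance at the front should also not grow on its way to the rear, which is *string stability*.

The second task depends on the spacing policy and on the information flow. With constant spacing and only the distance to the predecessor available, linear controllers amplify disturbances [3]. A constant time headway removes this obstruction. Darbha, Konduri and Pagilla [4] and Bian et al. [5] showed that listening to several predecessors reduces the headway that is needed.

For this MPF topology, Jiang, Abolfazli and Charalambous [1], [2] introduced an observer-based controller. Their main result, [1, Theorem 1], states that internal and string stability follow from a Hurwitz condition and a bound $\|H\|_\infty\le1$. String stability appears there in two senses. The stated requirement is the inequality $\|\bar e_i\|_\infty\le\|\bar e_{i-1}\|_\infty$ between consecutive spacing errors. The proof, which refers to [6] for this step, checks a different criterion: $\bar E_i=H\bar E_{i-1}$ up to terms that are negligible at low frequency. It uses an auxiliary spacing error, a third-order equation for differences of observer states, and three remainder estimates. We know of no substantially different proof and of no earlier correction.

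Our starting point is the classical use of the estimation error as a coordinate [7]. A similar variable and a vehicle-by-vehicle induction appear in the internal stability proof of [1]. Measuring positions from a uniform motion, instead of from the leader, makes this idea serve for string stability as well. The contributions are the following.

- We prove internal stability and the low-frequency criterion in three short steps, under the hypotheses of [1] (Theorem 1). The remainder is found exactly for all but the first few vehicles.
- We show that the same hypotheses do not imply the norm inequality (Theorem 2). **In that sense the theorem of [1] is false, so a proof at that strength does not exist.**
- We obtain a valid replacement condition for platoons that start in formation (Theorem 3). It applies the gain-sum test of [4], frequency by frequency, to the exact error recursion.

Sec. II fixes notation and Sec. III describes the model. Sec. IV recalls the controller and reduces the closed loop. Sec. V states the stability results, Sec. VI gives examples and Sec. VII concludes. The proofs are in the appendices and use no result of [1].

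## II. Notation

Laplace transforms of signals are written in capitals. A polynomial in $s$ acts on a time signal through $s=d/dt$. A polynomial or matrix is *Hurwitz* if its roots or eigenvalues have negative real parts. A proper rational function $G$ is *stable* if its poles have negative real parts, and then $\|G\|_\infty=\sup_{\omega\in\mathbb R}|G(j\omega)|$.

We use the Routh–Hurwitz test for cubics [8]: if $c_3>0$, then $c_3s^3+c_2s^2+c_1s+c_0$ is Hurwitz exactly when $c_0,c_1,c_2>0$ and $c_1c_2>c_0c_3$.

## III. Problem formulation

### A. Longitudinal dynamics

Vehicle $0$ leads followers $1,\dots,N$. Their positions, speeds and accelerations obey

$$
\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i+a_i=u_i, \tag{1}
$$

where $\tau>0$ and $u_0=0$. We write (1) as $\dot x_i=Ax_i+Bu_i$ with $x_i=[p_i,v_i,a_i]^T$. Since $a_0(t)=a_0(0)e^{-t/\tau}$, the leader's speed changes in total by $\Delta=\tau a_0(0)$.

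### B. Inter-vehicle distance

For a time headway $h>0$ and a standstill gap $D$, the spacing error is

$$
\bar e_i=p_i-p_{i-1}+hv_i+D .
$$

We also set $\bar v_i=v_i-v_{i-1}$ and $\bar a_i=a_i-a_{i-1}$.

### C. Communication structure

**Assumption 1.** For a fixed integer $r\ge1$, follower $i$ receives data from the $r_i=\min\{i,r\}$ vehicles directly ahead of it.

In particular, the motion of vehicle $i$ does not depend on $N$.

### D. Control objectives

- $\mathrm O_1$ (internal stability): $\bar e_i,\bar v_i,\bar a_i\to0$ from every initial state.
- $\mathrm O_2$ (string stability): a maneuver of the leader is not amplified along the platoon.

Sec. V gives the two precise meanings of $\mathrm O_2$. As in [1], it is studied with zero initial errors, so that the leader is the only source of motion:

$$
\bar e_i(0)=\bar v_i(0)=a_i(0)=0,\quad \hat x_i(0)=0\quad(i\ge1),\qquad a_0(0)\ne0. \tag{2}
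$$

Here $\hat x_i$ is the observer state defined next.

## IV. Distributed observer-based controller

### A. The controller

Let $K=[k_1,k_2,k_3]$, $\alpha>0$ and $\bar\alpha=\alpha/\tau$. In [1, Theorem 1], follower $i$ applies $u_i=-K\hat x_i$. Its observer state $\hat x_i=[\hat p_i,\hat v_i,\hat a_i]^T$ satisfies $\dot{\hat p}_i=\hat v_i$, $\dot{\hat v}_i=\hat a_i$ and

$$
\begin{aligned}
\tau\dot{\hat a}_i+\hat a_i={}&u_i+k_1(p_i-p_{i-1}+hv_{i-1}+D-\hat p_i)+k_2(\bar v_i-\hat v_i)+k_3(\bar a_i-\hat a_i)\\
&+\bar\alpha\sum_{l=1}^{r_i}\big[(a_i-\hat a_i)-(a_{i-l}-\hat a_{i-l})\big],
\end{aligned} \tag{3}
$$

with $\hat x_0=0$. The sum runs over the available predecessors.

### B. Reduction to a cascade

We keep the polynomials $T_3=\tau s^3+s^2$ and $T_4=k_1+k_2s+k_3s^2$ of [1], and put

$$
Q=T_4-k_1hs,\qquad F_m=T_3+T_4+m\bar\alpha s^2\quad(m\ge0).
$$

For any constants $p^*$ and $v^*$, define

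$$
y_i=p_i-(p^*+v^*t)+i(hv^*+D),\qquad z_i=y_i-\hat p_i .
$$

Then $z_0=y_0$ and

$$
\bar e_i=(1+hs)y_i-y_{i-1}. \tag{4}
$$

**Lemma 1.** *Under Assumption 1, every follower satisfies*

$$
F_0\,y_i=T_4\,z_i,\qquad F_{r_i}\,z_i=Q\,y_{i-1}+\bar\alpha s^2\sum_{l=1}^{r_i}z_{i-l}. \tag{5}
$$

*If $A-BK$ is Hurwitz, then so is every $F_m$.*

*Proof.* See Appendix A.

## V. String stability

### A. Two meanings of string stability

The condition in [1, Theorem 1] is

$$
\|H\|_\infty\le1,\qquad H=\frac{q_1T_4}{T_1T_3+T_2T_4}=\frac{q_1T_4}{F_0F_r}. \tag{6}
$$

In our notation $q_1=Q+\bar\alpha s^2$, $T_1=F_r+T_4$ and $T_2=F_r-T_3$, which makes the last equality immediate. Under (2), we distinguish two properties.

- **(S1) Low-frequency string stability.** $H$ is stable, $\|H\|_\infty\le1$, and for each $i\ge2$ the remainder $R_i=\bar E_i-H\bar E_{i-1}$ satisfies $R_i(j\omega)\to0$ as $\omega\to0$.
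- **(S2) String stability in norm.** $\|\bar e_i\|\le\|\bar e_{i-1}\|$ for each $i\ge2$.

The argument of [1, Appendix B] addresses (S1), with $R_i$ written as $\Theta_i+\Psi_i$, and then infers (S2). The norm is written $\|\bar e_i\|_\infty$ in the main text of [1] and $\|\bar E_i\|_\infty$ in its appendix. To cover both, we let $\|\bar e_i\|$ denote either $\|\bar E_i\|_\infty$ or any $L_p(0,\infty)$ norm with $1\le p\le\infty$.

### B. Internal and low-frequency string stability

**Theorem 1.** *Under Assumption 1, let $A-BK$ be Hurwitz and $\alpha>0$.*

*(i) The platoon (1), (3) is internally stable, with exponential convergence.*

*(ii) $H$ is stable. Under (2), $R_i$ is stable and $R_i(0)=0$ for every $i\ge2$. Hence (6) implies (S1).*

*(iii) Under (2), for every $i\ge r+2$,*

$$
\bar E_i=\sum_{l=1}^rG_l\bar E_{i-l},\qquad G_1=H+\frac{\bar\alpha s^2T_3}{F_0F_r},\qquad G_l=\frac{\bar\alpha s^2}{F_r}\quad(l\ge2). \tag{7}
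$$

*In particular, $R_i=O(s^2)$ as $s\to0$ for these $i$.*

*Proof.* See Appendix B.

**Remark 1.** Parts (i) and (ii) are [1, Theorem 1] with string stability read as (S1). This property is weak. Since $H(0)=1$, its requirement on $R_i$ says only that all the spacing errors have the same time integral. Part (iii) displays the terms that (S1) ignores. Even for $r=1$, errors propagate through $G_1$ and not through $H$.

### C. Failure of string stability in norm

**Theorem 2.** *Under Assumption 1 and (2), fix any $r\ge1$ and let*

$$
\tau=\tfrac12,\qquad h=1,\qquad \alpha=\tfrac14,\qquad K=\big[\tfrac k2,\ \tfrac{k+1}2,\ 0\big]. \tag{8}
$$

*For every sufficiently large $k$, the matrix $A-BK$ is Hurwitz and (6) holds, but*

$$
\|\bar e_i\|\ge c\,2^i\qquad(i\ge3)
$$

*in each of the above norms, with $c>0$ independent of $i$ and $N$. Thus (S2) fails in every sufficiently long platoon.*

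*Proof.* See Appendix C.

**Remark 2.** With the parameters (8), $q_1$ is a lightly damped factor of $F_0$. This resonance cancels in $H$, so (6) cannot detect it. It does not cancel in $G_1$.

### D. A corrected condition

**Theorem 3.** *Under Assumption 1 and (2), let $A-BK$ be Hurwitz and $\alpha>0$. If*

$$
\sum_{l=1}^r|G_l(j\omega)|\le1\qquad\text{for all }\omega\in\mathbb R, \tag{9}
$$

*then $\|\bar E_i\|_\infty\le\max_{1\le l\le r}\|\bar E_{i-l}\|_\infty$ for $i\ge r+2$, and the $L_2$ and $L_\infty$ norms of $\bar e_i$ are bounded independently of $i$ and $N$. For $r=1$, condition (9) is also necessary for either of these two uniform bounds.*

*Proof.* See Appendix D.

## VI. Examples

In both examples, moduli are taken at $s=j\omega$, and $x=\omega^2$.

### A. Condition (6) holds but errors grow

Take $r=1$ and $k=16$ in (8), so that $K=[8,\,8.5,\,0]$. Then $2F_0=(1+s)(s^2+s+16)$ is Hurwitz and

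$$
H=\frac{16+17s}{(1+s)(s^3+3s^2+17s+16)}.
$$

The squared modulus of the denominator minus that of the numerator is $160x+24x^2+x^2(x-12)^2\ge0$, so (6) holds. However,

$$
|H(4j)|^2=\frac{305}{1105},\qquad |G_1(4j)|^2=\frac{4849}{1105}>4 .
$$

At $4$ rad/s, $H$ predicts that each vehicle roughly halves the error. In fact every follower from the third onward more than doubles it.

### B. Condition (9) is feasible for every $r$

Take $\tau=h=\frac12$ and $K=[4,6,2]$, so that $F_0=(s+2)^3/2$. Then

$$
1-\left|\frac{QT_4}{F_0^2}\right|^2=\frac{256x+x^2(384-96x+20x^2)+x^5}{(4+x)^5}>0\qquad(x>0).
$$

Hence $(|F_0|-|QT_4/F_0|)/x$ is positive and continuous for $x>0$. It tends to $\frac12$ as $x\to0$ and to infinity as $x\to\infty$, so it is at least some $\delta>0$. Since $G_1=(QT_4/F_0+\bar\alpha s^2)/F_r$, the choice $0<\bar\alpha\le\delta/(2r)$ gives

$$
\sum_{l=1}^r|G_l|\le\frac{|QT_4/F_0|+r\bar\alpha x}{|F_0|-r\bar\alpha x}\le1 .
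$$

## VII. Conclusions and Future Directions

### A. Conclusions

The closed loop of [1] is the scalar cascade (5). The hypotheses of [1, Theorem 1] give internal stability and (S1). They give neither (S2) nor an error bound independent of the platoon length. Condition (9) supplies such a bound for platoons that start in formation.

### B. Future Directions

- The tuning rules of [1] place all eigenvalues of $A-BK$ at one point. The gains (8) are not of this form, and we have not decided whether (6) yields a uniform error bound within that smaller family.
- For $r\ge2$, we have shown only that (9) is sufficient. Applying the root condition of [4] to (7) may allow shorter headways.

## Appendix A. Proof of Lemma 1

By (1) and the feedback law, $T_3y_i=u_i=-T_4(y_i-z_i)$. This is the first equation of (5). In the new variables, (3) reads

$$
T_3\hat p_i=u_i+T_4z_i-Qy_{i-1}+\bar\alpha s^2\sum_{l=1}^{r_i}(z_i-z_{i-l}).
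$$

Subtracting it from $T_3y_i=u_i$ gives the second equation.

Finally, $F_0=\tau\det(sI-A+BK)$. Passing from $F_0$ to $F_m$ only increases the coefficient of $s^2$, which preserves the Routh–Hurwitz inequalities. ∎

## Appendix B. Proof of Theorem 1

(i) Choose $p^*+v^*t$ to be the asymptote of $p_0(t)$, so that $y_0=z_0=\tau^2a_0(0)e^{-t/\tau}$. By Lemma 1, each of $z_1,y_1,z_2,y_2,\dots$ solves a linear equation with Hurwitz characteristic polynomial, forced by earlier signals. By induction, each is a finite linear combination of terms $t^me^{\lambda t}$ with $\operatorname{Re}\lambda<0$. The same is therefore true of $\bar e_i,\bar v_i,\bar a_i,a_i$ and $\hat x_i$.

(ii) $H$ is stable by Lemma 1, and each $\bar E_i$ is stable by (i). Hence $R_i$ is stable. Since $u_i=-K\hat x_i$, equation (3) can be written as

$$
\tau\dot{\hat a}_i+\hat a_i=2u_i+k_1\bar e_i+(k_2-k_1h)\bar v_i+k_3\bar a_i+\bar\alpha\sum_{l=1}^{r_i}(a_i-a_{i-l}-\hat a_i+\hat a_{i-l}).
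$$

Integrate over $[0,\infty)$. By (2) and (i), every speed changes by $\Delta$, and $p_i-p_{i-1}$ changes by $-h\Delta$. The observer states and the followers' accelerations start and end at zero. Thus $\int u_i=\Delta$ and $\int\bar v_i=-h\Delta$, while the left side and the last two terms integrate to zero. This leaves

$$
k_1\bar E_i(0)=(k_2h-k_1h^2-2)\Delta ,
$$

which does not depend on $i$. Since $k_1>0$ and $H(0)=1$, we get $R_i(0)=0$.

(iii) Now choose $p^*=p_0(0)$ and $v^*=v_0(0)$. By (2), $y_i$ and $z_i$ vanish at $t=0$ together with two derivatives for $i\ge1$, and $y_0(0)=\dot y_0(0)=0$. As $y_0=z_0$ is differentiated at most twice in (4) and (5), these equations hold for the Laplace transforms with no initial terms.

For $i\ge r+1$, multiply the second equation of (5) by $T_4$ and use the first:

$$
F_0F_rY_i=QT_4Y_{i-1}+\bar\alpha s^2F_0\sum_{l=1}^rY_{i-l}.
$$

Since $QT_4+\bar\alpha s^2F_0=q_1T_4+\bar\alpha s^2T_3$, this says $Y_i=\sum_lG_lY_{i-l}$. By (4), $\bar E_i$ obeys the same recursion for $i\ge r+2$. ∎

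## Appendix C. Proof of Theorem 2

*The hypotheses hold.* With (8) we have $\bar\alpha=\frac12$ and

$$
2T_4=k+(k+1)s,\qquad 2Q=k+s,\qquad 2q_1=s^2+s+k,\qquad F_0=(1+s)q_1 .
$$

So $A-BK$ is Hurwitz for $k>0$, and $H=T_4/((1+s)F_r)$.

Put $n=r+2\ge3$ and let $k\ge n^4/4$. Then $2F_r=s^3+ns^2+(k+1)s+k$. With $x=\omega^2$ and $w=k+1-x$,

$$
\begin{aligned}
|2F_r(j\omega)|^2&=(k-nx)^2+xw^2\\
&=k^2+x\Big[n(n-2)k+n^2-\tfrac{n^4}4+\big(w-\tfrac{n^2}2\big)^2\Big]\ \ge\ k^2+(2k+1)x .
\end{aligned}
$$

Therefore $(1+x)|2F_r(j\omega)|^2\ge k^2+(k+1)^2x=|2T_4(j\omega)|^2$, which is (6).

*The errors grow.* Take the transforms as in Appendix B(iii), and evaluate them at the single point

$$
s=\tfrac12+j\sqrt{k-\tfrac14},\qquad\text{where } s^2+k=s\ \text{ and }\ |s|=\sqrt k>2 .
$$

At this point $2F_m=s^2(m+2+2/s)$, $2Q=s^2(2/s-1)$ and $2T_4=s(2-s^2)$. So for $i\ge1$, (5) becomes

$$
Y_i=SZ_i,\quad S=\frac{2-s^2}{2+2s},\qquad \Big(r_i+2+\frac2s\Big)Z_i=\Big(\frac2s-1\Big)Y_{i-1}+\sum_{l=1}^{r_i}Z_{i-l}. \tag{10}
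$$

Divide all the $Y_i$ and $Z_i$ by $Y_0=\Delta/T_3(s)\neq0$, so that $Y_0=Z_0=1$. Then $Z_1=2/(3s+2)$. As $k\to\infty$, we have $Z_1\to0$ and $Y_1\to-\frac13$. Consequently $Z_2\to\frac19$ if $r=1$, and $Z_2\to\frac13$ if $r\ge2$. Also $|S|\to\infty$. Hence, for all large $k$,

$$
|Z_1|\le1,\qquad |Z_2|\ge\tfrac1{10},\qquad |(2/s-1)S|\ge12r+6 .
$$

We claim that for every $i\ge2$, $|Z_l|\le10|Z_i|$ whenever $0\le l\le i$. This holds for $i=2$. If it holds for $i$, then (10) gives

$$
(r+3)|Z_{i+1}|\ge(12r+6)|Z_i|-10r|Z_i|=2(r+3)|Z_i| .
$$

So $|Z_{i+1}|\ge2|Z_i|$, and the claim holds for $i+1$.

By (4) and $|1+s|\ge1$, for $i\ge3$ we obtain

$$
\frac{|\bar E_i(s)|}{|\Delta/T_3(s)|}=|S|\,\big|(1+s)Z_i-Z_{i-1}\big|\ge|S|\,|Z_{i-1}|\ge\frac{|S|}{10}\,2^{i-3}.
$$

Since $\operatorname{Re}s=\frac12$, Hölder's inequality gives

$$
|\bar E_i(s)|\le\int_0^\infty|\bar e_i(t)|e^{-t/2}\,dt\le2\|\bar e_i\|_{L_p}\qquad(1\le p\le\infty),
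$$

and the maximum principle gives $|\bar E_i(s)|\le\|\bar E_i\|_\infty$. This proves the lower bound in every norm considered. By Theorem 1(i), $\|\bar e_1\|$ is finite, so (S2) fails when $N$ is large. ∎

## Appendix D. Proof of Theorem 3

By (7) and (9), $|\bar E_i(j\omega)|\le\max_{1\le l\le r}|\bar E_{i-l}(j\omega)|$ for $i\ge r+2$. This proves the first claim. By induction, it also gives

$$
|\bar E_i(j\omega)|\le M(\omega):=\max_{1\le l\le r+1}|\bar E_l(j\omega)|\qquad(i\ge1).
$$

Each $\bar E_l$ is stable and strictly proper, and $\bar e_l(0)=0$. Hence $M$ is bounded and is $O(\omega^{-2})$ at infinity. Fourier inversion and Parseval's identity give the uniform bounds

$$
\|\bar e_i\|_{L_\infty}\le\frac1{2\pi}\int_{\mathbb R}M\,d\omega,\qquad \|\bar e_i\|_{L_2}^2\le\frac1{2\pi}\int_{\mathbb R}M^2\,d\omega .
$$

Conversely, let $r=1$ and $\|G_1\|_\infty>1$. By (5), $Y_1=HY_0$ and $Y_2=G_1Y_1$, so

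$$
\bar E_2=\big((1+hs)G_1-1\big)HY_0 .
$$

This is not identically zero, because $1/(1+hs)$ has norm $1$ and so differs from $G_1$. By continuity, $|G_1|>1$ on a nonempty open subset of the right half-plane. Choose a point $s$ there with $\bar E_2(s)\ne0$. Then $|\bar E_i(s)|=|G_1(s)|^{i-2}|\bar E_2(s)|\to\infty$. By Hölder's inequality, every $L_p$ norm of $\bar e_i$ tends to infinity. ∎

## References

[1] W. Jiang, E. Abolfazli and T. Charalambous, "Internal and string stability of an observer-based controller for vehicle platooning under the MPF topology," arXiv:2108.09497. Numbering refers to the revised version bearing this title.

[2] W. Jiang, E. Abolfazli and T. Charalambous, "Observer-based control for vehicle platooning with a leader of varying velocity," in *Proc. European Control Conference*, 2021, pp. 2–9.

[3] P. Seiler, A. Pant and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

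[4] S. Darbha, S. Konduri and P. R. Pagilla, "Benefits of V2V communication for autonomous and connected vehicles," *IEEE Trans. Intell. Transp. Syst.*, vol. 20, no. 5, 2019; arXiv:1803.02900.

[5] Y. Bian, Y. Zheng, W. Ren, S. E. Li, J. Wang and K. Li, "Reducing time headway for platooning of connected vehicles via V2V communication," *Transp. Res. Part C*, vol. 102, 2019.

[6] M. di Bernardo, P. Falcone, A. Salvi and S. Santini, "Design, analysis, and experimental validation of a distributed protocol for platooning in the presence of time-varying heterogeneous delays," *IEEE Trans. Control Syst. Technol.*, vol. 24, no. 2, pp. 413–427, 2016.

[7] D. G. Luenberger, "An introduction to observers," *IEEE Trans. Autom. Control*, vol. 16, no. 6, 1971.

[8] F. R. Gantmacher, *The Theory of Matrices*, vol. 2, ch. XV. Chelsea, 1959.
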